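\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\GS}{\mathrm{GS}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sph}{\mathrm{sp}}
\newcommand{\rad}{\partial_{\mathrm{rad}}}
\newcommand{\bsig}{\boldsymbol\sigma}
\newcommand{\be}{\mathbf e}
\newcommand{\ba}{\mathbf a}
\newcommand{\bu}{\mathbf u}
\newcommand{\sr}{\mathsf r}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{On the Ground State Hessian of Spherical Spin Glasses}
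\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We show that in every spherical mixed $p$-spin model, the Hessian at near-ground states has no outlier eigenvalues on either side of its bulk. Sellke had proved this for the upper edge in even models. We then compare the Hessian at the exact ground state, recentered by the radial derivative and rescaled, with a GOE matrix. Suppose the mixture has at least two terms of degree $p\geq2$. Then the two matrices can be coupled to within $O(1/N)$ in expected operator norm if and only if the model is not marginally stable, and the order $1/N$ is optimal. For such mixtures the lowest eigenvalue of the recentered Hessian always has Tracy--Widom fluctuations, and so does the highest when marginal stability is absent. The proofs use log-concavity of the disorder as seen from the ground state, and allow any number of levels of replica symmetry breaking.
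\end{abstract}

\section{Introduction}

At a deterministic point, the Hessian of a spherical spin glass is a scaled GOE matrix plus a multiple of the identity. The ground state is instead selected by the disorder, in general from among exponentially many critical points, and this selection could deform the spectrum. Sellke \cite{Sel} located the bulk of the spectrum at near-ground states, and showed for even models that no eigenvalue lies above it. We remove the parity assumption and treat both edges. We then measure the effect of the selection on a much finer scale. For genuine mixtures that are not marginally stable, it moves the recentered Hessian by only $O(1/N)$ in operator norm.

We first set up the model. Let $\mathbf G^{(p)}\in(\R^N)^{\otimes p}$, $p\geq 1$, be independent tensors with i.i.d.\ standard Gaussian entries, let $\gamma_p\geq0$, and put
\[
H_N(\bsig)=\sum_{p\geq1}\frac{\gamma_p}{N^{(p-1)/2}}\la \mathbf G^{(p)},\bsig^{\otimes p}\ra,
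\qquad \xi(q)=\sum_{p\geq1}\gamma_p^2q^p .
\]
Throughout, as in \cite{Sel}, the mixture $\xi$ is non-linear and its radius of convergence exceeds $1$. The covariance of $H_N$ is $N\xi(R(\bsig,\bsig'))$, where $R(\bsig,\bsig')=\la\bsig,\bsig'\ra/N$. Let $\cS_N$ be the sphere of radius $\sqrt N$ in $\R^N$, and let $\GS_N=\max_{\cS_N}H_N/N$.

For a non-decreasing right-continuous $\zeta:[0,1)\to\R_{\geq0}$ and $L>\int_0^1\zeta$, write $\hat\zeta(q)=L-\int_0^q\zeta$ and
\[
\cQ(\zeta,L;\xi)=\frac12\Big(\xi'(0)L+\int_0^1\xi''(q)\hat\zeta(q)\,\de q+\int_0^1\frac{\de q}{\hat\zeta(q)}\Big).
\]

\begin{proposition}[\cite{CS}]\label{prop:parisi}
The functional $\cQ(\cdot,\cdot\,;\xi)$ has a unique minimizer $(\zeta,L)$, and $\GS_N$ converges in probability to the minimum value $\GS(\xi)$.
\end{proposition}

\subsection{Main Results}

Let $n=N-1$, and let $\lambda_1\geq\dots\geq\lambda_n$ denote the eigenvalues of a symmetric $n\times n$ matrix. We write $\rad H_N(\bsig)=R(\bsig,\nabla H_N(\bsig))$. The Riemannian Hessian $\nabla^2_\sph H_N(\bsig)$ is the restriction of $\nabla^2H_N(\bsig)-\rad H_N(\bsig)I$ to $\bsig^\perp$. In terms of the minimizer in Proposition~\ref{prop:parisi}, set
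\[
r(\xi)=\hat\zeta(1)\xi''(1)+\hat\zeta(1)^{-1},\qquad
\lambda_\pm(\xi)=\pm2\sqrt{\xi''(1)}-r(\xi)\leq 0 .
\]
By \cite[Proposition 1.2]{Sel}, for small $\delta$ these numbers approximate the radial derivative and the bulk edges of the Hessian throughout
\[
A_\delta=\{\bsig\in\cS_N:H_N(\bsig)/N\geq\GS(\xi)-\delta\}.
\]
Following \cite{Sel}, $\xi$ has \emph{full RSB endpoint behavior} if $\hat\zeta(1)=\xi''(1)^{-1/2}$. This is the marginally stable case $\lambda_+(\xi)=0$.

We call an event \emph{exponentially likely} if it has probability at least $1-e^{-cN}$ for large $N$, where $c>0$ may depend on all parameters other than $N$. Our first result rules out outliers for every mixture.

\begin{theorem}\label{thm:outliers}
For every $\xi$ there are $C,\delta_0>0$ such that for each $\delta\in(0,\delta_0)$, it is exponentially likely that all $\bsig\in A_\delta$ satisfy
\begin{align}
\big|\lambda_1(\nabla^2_\sph H_N(\bsig))-\lambda_+(\xi)\big|&\leq C\delta^{1/2},\label{eq:top}\\
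\big|\lambda_n(\nabla^2_\sph H_N(\bsig))-\lambda_-(\xi)\big|&\leq C\delta^{1/6}.\label{eq:bottom}
\end{align}
If $\xi$ does not have full RSB endpoint behavior, then \eqref{eq:bottom} holds with exponent $1/2$. If $\xi$ is not a monomial, then \eqref{eq:top} is sharp: it is exponentially likely that its left side exceeds $\delta^{1/2}/C$ for some $\bsig\in A_\delta$.
\end{theorem}

For comparison, \cite[Theorem 1.3]{Sel} is \eqref{eq:top} for even $\xi$ (possibly with an external field), with an unspecified error $o_{\delta\to0}(1)$. The picture of isolated wells obtained there now holds without a parity condition.

\begin{corollary}\label{cor:wells}
Suppose $\xi$ does not have full RSB endpoint behavior. There is $C=C(\xi)$ such that for each small $\delta$ the following is exponentially likely. We have $\nabla^2_\sph H_N\preceq-I/C$ on $A_\delta$, and $A_\delta$ lies within distance $C\sqrt{\delta N}$ of a $\sqrt N/C$-separated set of local maxima.
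\end{corollary}

We turn to the fine structure. By a GOE matrix we mean a symmetric $n\times n$ matrix $G$ with density proportional to $e^{-N\Tr(G^2)/4}$. For deterministic $\bsig$, the matrix
\[
W(\bsig)=\xi''(1)^{-1/2}\big(\nabla^2_\sph H_N(\bsig)+\rad H_N(\bsig)\,I\big)
\]
has exactly this law. Let $\bsig_*$ be the maximizer of $H_N$ on $\cS_N$. It is almost surely unique by \cite[Lemma 2.6]{KP}, except that for even $\xi$ it is unique up to a sign, which we choose uniformly. Let $W_*$ be $W(\bsig_*)$, written in a uniformly random orthonormal basis of $\bsig_*^\perp$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the nuclear norm, and define
\[
d_N=\inf\E\|W_*-G\|,
\]
where the infimum is over couplings of $W_*$ with a GOE matrix $G$. We call $\xi$ \emph{genuinely mixed} if $\gamma_p>0$ for at least two values $p\geq2$. This excludes only the pure models, with or without external field.

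\begin{theorem}\label{thm:goe}
For every $\xi$ there is $C$ such that the following hold for large $N$.
\begin{enumerate}[label=(\alph*)]
\item There is a coupling with $\E\|W_*-G\|_1\leq C$. Moreover $1/(CN)\leq d_N\leq CN^{-2/5}$.
\item If $\xi$ has full RSB endpoint behavior, then $Nd_N\to\infty$.
\item If $\xi$ is genuinely mixed and does not have full RSB endpoint behavior, then
\[
d_N\leq C/N .
\]
In this case $W_*$ is also contiguous to the GOE: if $\PP[G\in E_N]\to0$, then $\PP[W_*\in E_N]\to0$.
\item If $\xi$ is genuinely mixed, then for each $k\leq n$ there is a coupling with
\[
\E\max_{0\leq j<k}|\lambda_{n-j}(W_*)-\lambda_{n-j}(G)|\leq Ck/N .
\]
\end{enumerate}
\end{theorem}

Thus for genuinely mixed models, marginal stability is equivalent to the failure of an $O(1/N)$ coupling. The error $1/N$ is far below the scale $N^{-2/3}$ of GOE edge fluctuations, so the GOE limit theorems \cite{TW,RRV} immediately give the following.

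\begin{corollary}\label{cor:tw}
Let $\xi$ be genuinely mixed and fix $k$. Then $\big(N^{2/3}(-\lambda_{n+1-j}(W_*)-2)\big)_{j\leq k}$ converges in law to the top $k$ points of the GOE Airy point process. If $\xi$ does not have full RSB endpoint behavior, the same is true of
\[
\bigg(N^{2/3}\Big(\frac{\lambda_j(\nabla^2_\sph H_N(\bsig_*))+\rad H_N(\bsig_*)}{\sqrt{\xi''(1)}}-2\Big)\bigg)_{j\leq k}.
\]
For $k=1$ the limit is the GOE Tracy--Widom law.
\end{corollary}

The centering $\rad H_N(\bsig_*)$ is random, but it cancels from gaps between eigenvalues. We do not determine the fluctuations of the upper edge under full RSB endpoint behavior. Our proof of parts (c) and (d) does not apply to pure models.

\subsection{Connections to Earlier Work}

Starting from \cite{ABC}, the Kac--Rice formula has been the main source of information on Hessians at extreme critical points. It identifies the spectrum at the ground state when annealed counts of critical points are accurate. This was carried out in \cite{BCNS} for the topologically trivial phase and in \cite{BSZ} for models close to pure. Xu and Yang \cite{XY} proved that both extreme eigenvalues at the exact ground state converge in probability to the bulk edges, for pure models, a class of pure-like models, and 1-RSB models with a strict spectral gap. Their results allow odd interactions. Dembo and Subag \cite{DS} describe the landscape near a Gibbs sample in generic finite-RSB models. Replica predictions for related Euclidean landscapes are given in \cite{FLD}.

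The closest result that allows arbitrary replica symmetry breaking is that of \cite{Sel}. Its proof uses a two-replica interpolation bound, which needs convexity of $\xi$ on $[-1,1]$. As recorded there, an earlier argument for the lower edge was incorrect because it involved a non-convex vector model. All of the rigorous results above locate eigenvalues up to $o(1)$. We are not aware of earlier results on their fluctuations beyond quadratic Hamiltonians.

We also use the Kac--Rice formula, but we keep the condition that the critical point is the \emph{global} maximum. The formula is then an exact description of the disorder, and its normalizing constant never has to be computed. Our way of expressing global maximality as a lower bound on one Gaussian variable comes from Taylor, Takemura and Adler \cite{TTA}. At positive temperature, log-concavity of the disorder given a Gibbs sample has recently been used to compute free energies; see Boursier and Mourrat \cite{BM} and the work that they adapt. Section~\ref{sec:law} rests on a zero-temperature form of that observation.

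\subsection{Proof Ideas}

The Hamiltonians maximized at a given point form a convex cone, on which the Kac--Rice determinant is log-concave. So $W_*$ has density $e^{-U}$ relative to the GOE, with $U$ convex and invariant under conjugation. Its mean is scalar by symmetry, and Harg\'e's inequality \cite{Har} then excludes outliers at $\bsig_*$ on both sides. To reach all of $A_\delta$, we make a perturbation of small probabilistic cost that moves the exact ground state close to a given approximate one.

For Theorem~\ref{thm:goe}, Gaussian interpolation gives $d_N\leq\frac2N\E\|\nabla U(W_*)\|$. To bound the gradient, we add a spike $\pm\theta vv^\top$ in a random direction $v$. When $\theta>1$, the spike moves an extreme eigenvalue by a constant amount; this is the transition of \cite{BBP,BGN}. By convexity, it suffices to show that such a spike raises $U$ by only $O(1)$.

Spikes of strength $\theta<1$ have a likelihood ratio that is bounded in $L^2$ \cite{MRZ}, and we deduce that they cost $O(1)$. The main step is to cross the threshold $\theta=1$. A genuinely mixed model contains several independent GOE matrices, one for each degree, and the Hessian is a particular combination of them. Away from $\pm\bsig_*$, a slightly supercritical spike in this combination raises the energy no more than a subcritical spike in a better chosen combination. Near $\bsig_*$, a negative spike is harmless, and so is a positive one if the Hessian has a spectral gap.

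\subsection{Technical Preliminaries}

Multiplying $H_N$ by a constant, we assume from now on that $\xi''(1)=1$. Then $\lambda_\pm=\pm2-r(\xi)$, and full RSB endpoint behavior means $r(\xi)=2$. Constants $C,c>0$ never depend on $N$, which is always large. They do not depend on $\delta$ either, except in the rate of an exponentially likely event. We write $t-B$ for $tI-B$, $\la A,B\ra=\Tr(AB)$, and $\|\cdot\|_F$ for the Frobenius norm. For $t\geq2$, let $m(t)=(t-\sqrt{t^2-4})/2$ be the Stieltjes transform of the semicircle law. It is decreasing, with $m(2)=1$.

\begin{lemma}\label{lem:standard}
There are $C,\eta_0>0$ such that for each $\eps>0$ the following are exponentially likely.
\begin{enumerate}[label=(\alph*)]
\item $\|\nabla^kH_N(x)\|_{\mathrm{op}}\leq CN^{1-k/2}$ for $0\leq k\leq4$ and $\|x\|\leq(1+\eta_0)\sqrt N$. We write this event as $H_N\in K_N$.
\item $|\GS_N-\GS(\xi)|\leq\eps$.
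\item $\lambda_1(W(\bsig))\geq2-\eps$ and $\lambda_n(W(\bsig))\leq-2+\eps$ for all $\bsig\in\cS_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Sudakov--Fernique inequality gives $\E\|\mathbf G^{(p)}\|_{\mathrm{op}}\leq p\sqrt N$. By Gaussian concentration, it is exponentially likely that $\|\mathbf G^{(p)}\|_{\mathrm{op}}\leq2p\sqrt N$ for all $p$. This gives (a), since $\gamma_p$ decays exponentially. Part (b) follows from Proposition~\ref{prop:parisi} and concentration. Part (c) is due to Subag \cite{Sub}; see \cite[Lemma 1.11]{Sel}.
\end{proof}

The next lemma is the dilation argument of \cite{Sel}, with the error tracked.

\begin{lemma}\label{lem:radial}
For small $\delta$, it is exponentially likely that $|\rad H_N(\bsig)-r(\xi)|\leq C\sqrt\delta$ for all $\bsig\in A_\delta$.
\end{lemma}

\begin{proof}
The field $H_N(t\,\cdot)$ has mixture $\xi_t(q)=\xi(t^2q)$. With $(\zeta,L)$ the minimizer for $\xi$, the function $t\mapsto\cQ(\zeta,L;\xi_t)$ is smooth near $1$ and bounds $\GS(\xi_t)$ from above. Its derivative at $1$ is $r(\xi)$, by \cite[Proposition 2.2 and Lemma 2.3]{Sel}. So for $t=1\pm\sqrt\delta$, it is exponentially likely that all $\bsig\in A_\delta$ satisfy
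\[
\GS(\xi)+(t-1)\rad H_N(\bsig)-C\delta\leq H_N(t\bsig)/N\leq\GS(\xi_t)+\delta\leq\GS(\xi)+(t-1)r(\xi)+C\delta.\qedhere
\]
\end{proof}

We use Pr\'ekopa's theorem \cite{Pre} in the following form: integrating some variables of a log-concave function against a Gaussian measure leaves a log-concave function. The Gaussian measure may be infinite-dimensional \cite{Bor}. We also need two comparison results.

\begin{proposition}[\cite{Har,Caf}]\label{prop:harge}
Let $Y$ be a centered Gaussian vector in $\R^d$ with scalar covariance, and let $X$ have a log-concave density relative to $Y$. Then $\E\psi(X-\E X)\leq\E\psi(Y)$ for every convex $\psi$. Moreover, $X$ has the law of a $1$-Lipschitz function of $Y$.
\end{proposition}

Finally, let $B=\sum_i\lambda_i(B)w_iw_i^\top$ have simple spectrum. We say that $V$ is \emph{aligned} with $B$ if $V=\sum_ic_iw_iw_i^\top$ with $c_1\geq\dots\geq c_n$. By Chebyshev's sum inequality, two matrices aligned with $B$ satisfy
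\begin{equation}\label{eq:cheb}
\la V,V'\ra\geq\tfrac1n\Tr(V)\Tr(V').
\end{equation}

\begin{lemma}\label{lem:aligned}
Let $F$ be a convex function of a symmetric matrix, invariant under orthogonal conjugation and differentiable at such a $B$. Then $\nabla F(B)=\sum_ic_iw_iw_i^\top$ is aligned with $B$, and for every symmetric $B'$,
\[
F(B')\geq F(B)+\sum_ic_i\big(\lambda_i(B')-\lambda_i(B)\big).
\]
\end{lemma}

\begin{proof}
The gradient commutes with each reflection $I-2w_iw_i^\top$, so it is diagonal in the basis $(w_i)$. Apply the gradient inequality to the matrix obtained from $B$ by swapping two eigenvalues. This gives $(c_i-c_j)(\lambda_i(B)-\lambda_j(B))\geq0$. Applying it to $\sum_i\lambda_i(B')w_iw_i^\top$ gives the last claim.
\end{proof}

\section{Log-Concavity and Absence of Outliers}\label{sec:law}

Subsection~\ref{sub:law} describes the disorder as seen from the ground state. Subsection~\ref{sub:first} gives a first comparison with the GOE, and Subsection~\ref{sub:outliers} proves Theorem~\ref{thm:outliers} and Corollary~\ref{cor:wells}.

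\subsection{The Hamiltonian Seen from Its Ground State}\label{sub:law}

Let $\be=(\sqrt N,0,\dots,0)$, and write points of $\R^N$ as $x=(q\sqrt N,y)$ with $y\in\R^n$. For a smooth function $H$, put $\sr(H)=\rad H(\be)$ and $W(H)=\nabla_y^2H(\be)$, abbreviated to $\sr$ and $W$. We use two laws for $H$:
\begin{itemize}
\item $\PP_0$ is the Gaussian law of $H_N$ conditioned on $\nabla_\sph H_N(\be)=0$.
\item $\PP_*$ is the law of $H_N\circ O_{\bsig_*}$, where $O_{\bsig}$ is uniform among orthogonal matrices sending $\be$ to $\bsig$.
\end{itemize}
Under $\PP_*$, the matrix $W$ has the law of $W_*$, and rotation-invariant events keep their original probabilities. In particular, by Lemma~\ref{lem:radial},
\begin{equation}\label{eq:r-conc}
|\sr-r(\xi)|\leq\eps\ \text{ is exponentially likely under $\PP_*$, for each $\eps>0$.}
\end{equation}

The weighted Kac--Rice formula \cite[Theorem 6.4]{AW} and isotropy give a constant $c_N$ such that
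\begin{equation}\label{eq:KR}
\E\sum_{\bsig:\,\nabla_\sph H_N(\bsig)=0}F(H_N\circ O_{\bsig})=c_N\,\E_0\big[F(H)\,|\det(\sr-W)|\big]
\end{equation}
for bounded continuous $F$. Both sides define finite measures, so the identity extends to all measurable $F\geq0$. Restricting to global maxima, we get
\begin{equation}\label{eq:density}
\frac{\de\PP_*}{\de\PP_0}(H)=c_N'\det(\sr-W)\,\mathbf 1\{H\leq H(\be)\text{ on }\cS_N\},
\end{equation}
where $c_N'=c_N/2$ for even $\xi$ and $c_N'=c_N$ otherwise. The indicator is that of a convex set on which $\sr-W\succeq0$. Hence \eqref{eq:density} is a log-concave function of $H$.

We smooth this density by integrating out the energy. Write
\[
H(x)=h(x)+zN\xi(q),\qquad z=\frac{H(\be)}{N\xi(1)}.
\]
Under $\PP_0$, the variable $z$ is centered Gaussian with variance $1/(N\xi(1))$, independent of $h$. Also $W(H)=W(h)$ and $\sr(H)=\sr(h)+z\xi'(1)$. For $x\in\cS_N\setminus\{\pm\be\}$ define
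\[
\rho_x(H)=\sr(H)+\xi'(1)\,\frac{H(x)-H(\be)}{N(\xi(1)-\xi(q))},\qquad \rho(H)=\sup_x\rho_x(H).
\]
These quantities do not depend on $z$, so $\rho_x(H)=\rho_x(h)$. The point $\be$ is a global maximum if and only if $\sr(H)\geq\rho(h)$. Since $\be$ is a critical point, Taylor expansion along geodesics gives
\begin{equation}\label{eq:near}
\rho_x(H)=\frac{\la y,Wy\ra}{\|y\|^2}+O(\sqrt{1-q})\qquad\text{as }q\to1,
\end{equation}
with a uniform constant under derivative bounds like those defining $K_N$. Near $-\be$, the denominator in $\rho_x$ stays positive unless $\xi$ is even, in which case $\rho_{-x}=\rho_x$. Thus $\lambda_1(W)\leq\rho(h)<\infty$.

It follows that the law of $h$ under $\PP_*$ has density $e^{-\Phi(h)}$ relative to its law under $\PP_0$, where
\begin{equation}\label{eq:Phi}
e^{-\Phi(h)}=c_N''\int_{\rho(h)}^\infty\det(t-W(h))\,e^{-Nb(t-\sr(h))^2/2}\,\de t,\qquad b=\frac{\xi(1)}{\xi'(1)^2}.
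\end{equation}
The function $\Phi$ is finite, and it is convex by Pr\'ekopa's theorem. The normalized integrand in \eqref{eq:Phi} is the $\PP_*$-conditional density of $\sr(H)$ given $h$. We use it to define
\[
\Lambda(h)=\E_*\big[|H(\be)|/N\,\big|\,h\big].
\]
Under $\PP_*$, $H(\be)/N$ has the law of $\GS_N$. Jensen's inequality gives $\E_*\Lambda^4\leq C$ and $\E_*e^{N\Lambda}\leq e^{CN}$. In particular, $\Lambda\leq C$ is exponentially likely for a suitable $C$.

Next we isolate the part of $h$ that is quadratic in $y$. It equals
\[
\frac12\sum_pa_pq^{p-2}\la y,M_py\ra,\qquad a_p=\gamma_p\sqrt{p(p-1)},
\]
where $p$ ranges over the integers $p\geq2$ with $\gamma_p>0$. Terms of different degrees in $y$ use disjoint sets of tensor entries, and the conditioning in $\PP_0$ affects only the terms linear in $y$. So under $\PP_0$, the $M_p$ are independent GOE matrices, independent of the rest of $H$. For a unit vector $\bu=(u_p)$ in $\ell^2$ and a symmetric matrix $A$, put
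\[
M_\bu=\sum_pu_pM_p,\qquad \kappa_\bu(q)=\sum_pa_pu_pq^{p-2},\qquad h^{\bu,A}(x)=h(x)+\tfrac12\kappa_\bu(q)\la y,Ay\ra .
\]
The map $h\mapsto h^{\bu,A}$ adds $A$ to the GOE matrix $M_\bu$. It fixes the remainder $h^{\bu,-M_\bu}$, which is independent of $M_\bu$ under $\PP_0$. It also fixes $\sr(h)$, and adds $\kappa_\bu(1)A$ to $W$. Since $\xi''(1)=1$, the vector $\ba=(a_p)$ has unit length. Therefore
\[
M_\ba=W,\qquad\kappa_\ba=\xi'',\qquad|\kappa_\bu|\leq1\text{ on }[-1,1].
\]

\begin{lemma}\label{lem:crude}
For all $h,\bu,A$, we have $\Phi(h^{\bu,A})\leq\Phi(h)+CN\big(\Lambda(h)\|A\|+\|A\|^2\big)$.
\end{lemma}

\begin{proof}
On $\cS_N$ we have $\|y\|^2=N(1-q^2)$ and $\xi(1)-\xi(q)\geq\xi(1)(1-q^2)/2$. So for $K=C\|A\|$,
\[
\rho(h^{\bu,A})\leq\rho(h)+K,\qquad W(h^{\bu,A})\preceq W(h)+KI .
\]
Restrict the integral \eqref{eq:Phi} for $h^{\bu,A}$ to $t\geq\rho(h)+K$. There the determinant is at least $\det(t-K-W(h))$. Shifting $t$ by $K$ gives
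\[
e^{-\Phi(h^{\bu,A})}\geq e^{-\Phi(h)}\,\E_*\big[e^{-NbK(\sr(H)-\sr(h))-NbK^2/2}\,\big|\,h\big].
\]
Since $b(\sr(H)-\sr(h))=H(\be)/(N\xi'(1))$, Jensen's inequality completes the proof.
\end{proof}

\subsection{A First Comparison with the GOE}\label{sub:first}

Let $\pi$ be the GOE law. Under $\PP_*$, the matrix $M_\bu$ has density
\[
e^{-U_\bu(B)}=\E_0\exp\big(-\Phi(h^{\bu,B-M_\bu})\big)
\]
relative to $\pi$. By \eqref{eq:Phi}, this density is positive and, for fixed $N$, polynomially bounded. The function $U_\bu$ is invariant under orthogonal conjugation, and convex by Pr\'ekopa's theorem. In particular it is locally Lipschitz and almost everywhere differentiable. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
U_\bu(B+A)-U_\bu(B)=-\log\E_*\big[e^{\Phi(h)-\Phi(h^{\bu,A})}\,\big|\,M_\bu=B\big]\leq\E_*\big[\Phi(h^{\bu,A})-\Phi(h)\,\big|\,M_\bu=B\big].
\end{equation}
By Lemma~\ref{lem:crude} and duality of norms, $\|\nabla U_\bu(M_\bu)\|_1\leq CN\,\E_*[\Lambda\mid M_\bu]$. Hence
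\begin{equation}\label{eq:nuclear}
\E_*\|\nabla U_\bu(M_\bu)\|_1^2\leq CN^2 .
\end{equation}
The usual Ornstein--Uhlenbeck interpolation turns such gradient bounds into couplings.

\begin{lemma}\label{lem:stein}
Let $M$ have the $\PP_*$-law of $M_\bu$, and let $G$ be an independent GOE matrix. For Lipschitz $g$,
\begin{equation}\label{eq:stein}
\E g(G)-\E g(M)=\frac2N\int_0^1\E\big\la\nabla U_\bu(M),\nabla g(\tau M+\sqrt{1-\tau^2}\,G)\big\ra\,\de\tau .
\end{equation}
Consequently, for any norm $\|\cdot\|_\bullet$ there is a coupling with $\E\|M-G\|_\bullet\leq\frac2N\E\|\nabla U_\bu(M)\|_\bullet$.
\end{lemma}

\begin{proof}
Let $g_t(B)=\E g(e^{-t}B+\sqrt{1-e^{-2t}}\,G)$. For $t>0$ it has bounded first and second derivatives, and $\partial_tg_t=\frac2N\Delta g_t-\la B,\nabla g_t\ra$. Integration by parts against $e^{-U_\bu}\de\pi$ is justified by \eqref{eq:nuclear}, and gives
\[
\partial_t\E g_t(M)=\tfrac2N\E\la\nabla U_\bu(M),\nabla g_t(M)\ra .
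\]
Integrating over $t$ and setting $\tau=e^{-t}$ proves \eqref{eq:stein}. If $g$ is $1$-Lipschitz for $\|\cdot\|_\bullet$, then $|\la A,\nabla g\ra|\leq\|A\|_\bullet$ for every $A$. The second claim follows by Kantorovich duality.
\end{proof}

\begin{lemma}\label{lem:first}
The following hold under $\PP_*$, for every unit vector $\bu$.
\begin{enumerate}[label=(\alph*)]
\item There is a coupling with $\E\|M_\bu-G\|_1\leq C$.
\item There is a scalar $\mu$ with $|\mu|\leq C/N$ such that $\E_*\psi(M_\bu-\mu I)\leq\E\psi(G)$ for all convex $\psi$.
\item $\PP_*[\|M_\bu\|\geq2+s]\leq Ce^{-Ns^2/5}$ for all $s\geq0$.
\item For fixed $t>2$ and $\eps>0$, it is exponentially likely that $|\frac1N\Tr(t\pm M_\bu)^{-1}-m(t)|\leq\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:stein} and \eqref{eq:nuclear}. By invariance $\E_*M_\bu=\mu I$, and taking traces in (a) gives $|n\mu|\leq C$. So (b) follows from Proposition~\ref{prop:harge}.

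For the GOE, $\E\lambda_1(G)\leq2$, and Gaussian concentration gives $\E e^{\alpha\lambda_1(\pm G)}\leq e^{2\alpha+\alpha^2/N}$ for $\alpha\geq0$. These exponentials are convex functions of $G$. By (b) and Markov's inequality with $\alpha=Ns/2$, the probability in (c) is at most $2e^{-Ns^2/4+Cs}\leq Ce^{-Ns^2/5}$.

For Lipschitz $\varphi:\R\to\R$, the function $B\mapsto\frac1N\Tr\varphi(B)$ is $C/N$-Lipschitz in nuclear norm. By (a), its means at $M_\bu$ and at $G$ differ by $O(1/N)$. It concentrates exponentially at $M_\bu$, by the last part of Proposition~\ref{prop:harge}. Together with (c) and the semicircle law, this gives (d).
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:goe}(a)]
The nuclear norm bound is Lemma~\ref{lem:first}(a) with $\bu=\ba$. Work under that coupling, and let $k=\lceil N^{2/5}\rceil$. Lidskii's inequality gives $\sum_j|\lambda_j(W)-\lambda_j(G)|\leq\|W-G\|_1$. Hence for $i>k$,
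\[
\lambda_i(W)\leq\frac1k\sum_{j=i-k}^{i-1}\lambda_j(W)\leq\lambda_{i-k}(G)+\frac{\|W-G\|_1}k .
\]
For $i\leq k$ we use $\lambda_i(W)\leq\|W\|$, where $\E(\|W\|-2)_+\leq CN^{-1/2}$ by Lemma~\ref{lem:first}(c). Lower bounds on $\lambda_i(W)$ are symmetric.

By GOE rigidity \cite{EYY}, the maximal distance between $\lambda_i(G)$ and the corresponding semicircle quantile has expectation at most $N^{-1/2}$. Quantiles whose indices differ by at most $k$ are within $C(k/N)^{2/3}$ of each other. Therefore
\[
\E\max_i|\lambda_i(W)-\lambda_i(G)|\leq C\big(k^{-1}+(k/N)^{2/3}+N^{-1/2}\big)\leq CN^{-2/5}.
\]
Both laws are invariant under conjugation. So we may conjugate the two ordered diagonal matrices by one independent Haar matrix, which shows $d_N\leq CN^{-2/5}$.
\end{proof}

\subsection{No Outliers at Approximate Ground States}\label{sub:outliers}

We now extend Lemma~\ref{lem:first}(c) from the exact ground state to all of $A_\delta$.

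\begin{lemma}\label{lem:transfer}
For small $\delta$, it is exponentially likely that $\|W(\bsig)\|\leq2+C\delta^{1/6}$ for all $\bsig\in A_\delta$.
\end{lemma}

\begin{proof}
Let $\bsig$ be a measurable maximizer of $\|W(\cdot)\|$ on $A_\delta$, with $\bsig=\be$ if $A_\delta$ is empty. Put $s=C_1\delta^{1/6}$, with $C_1\geq1$ chosen below, and $\alpha=s/\sqrt{10\xi(1)}$. With $\widetilde H_N$ an independent copy of $H_N$, define
\[
H'=\sqrt{1-\delta}\,H_N+\sqrt\delta\,\widetilde H_N,\qquad H''=H'+\alpha\sqrt\delta\,N\xi(R(\cdot,\bsig)).
\]
Then $H'$ has the law of $H_N$. Given $H_N$, passing from $H'$ to $H''$ is a Cameron--Martin shift of $\widetilde H_N$, whose density has second moment $e^{\alpha^2N\xi(1)}=e^{Ns^2/10}$. Let $E$ be the set of Hamiltonians that have a global maximizer at which $\|W(\cdot)\|\geq2+s$. By Cauchy--Schwarz and Lemma~\ref{lem:first}(c),
\[
\PP[H''\in E]\leq\big(e^{Ns^2/10}\,\PP[H'\in E]\big)^{1/2}\leq Ce^{-Ns^2/20}.
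\]
So the following are exponentially likely: $H''\notin E$; $A_\delta\neq\emptyset$; $H_N,\widetilde H_N\in K_N$; $\max_{\cS_N}H'\leq N(\GS(\xi)+\delta)$; and $\widetilde H_N(\bsig)\geq-\sqrt\delta N$. Assume all of them. Then $H'(\bsig)\geq\max_{\cS_N}H'-C\delta N$.

Let $\bsig'$ maximize $H''$, chosen with $R(\bsig,\bsig')\geq0$ if $\xi$ is even. From $H''(\bsig')\geq H''(\bsig)$ we get
\[
\alpha\sqrt\delta\,\big(\xi(1)-\xi(R(\bsig,\bsig'))\big)\leq C\delta .
\]
The bound $\xi(1)-\xi(q)\geq c(1-q)$ holds on $[0,1]$, and on all of $[-1,1]$ if $\xi$ is not even. Hence $\|\bsig-\bsig'\|\leq C\delta^{1/6}\sqrt N$, with $C$ independent of $C_1$. On $K_N$ the function $\|W(\cdot)\|$ is $C/\sqrt N$-Lipschitz. Also $\|\nabla^2(H''-H_N)\|\leq C\sqrt\delta$ on $\cS_N$, once $\delta$ is so small that $\alpha\leq1$. Since $H''\notin E$, we conclude that $\|W(\bsig)\|\leq2+s+C\delta^{1/6}$. Taking $C_1=1$ proves the lemma.
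\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outliers} and Corollary~\ref{cor:wells}]
We work on the exponentially likely events of Lemma~\ref{lem:standard} (with $\eps=\delta/2$), Lemma~\ref{lem:radial} and Lemma~\ref{lem:transfer}. Since $\nabla_\sph^2H_N(\bsig)=W(\bsig)-\rad H_N(\bsig)I$, they give \eqref{eq:bottom}, the lower bound on $\lambda_1$ in \eqref{eq:top}, and the upper bound on $\lambda_1$ with exponent $1/6$. It remains to improve the exponent and prove sharpness.

\emph{The case $\lambda_+=0$.} Let $\varphi(\alpha)$ be the value of $H_N/N$ at angle $\alpha$ from $\bsig\in A_\delta$, along the geodesic tangent to a top Hessian eigenvector. Then
\[
\alpha^2\lambda_1(\nabla^2_\sph H_N(\bsig))-C\alpha^4\leq\varphi(\alpha)+\varphi(-\alpha)-2\varphi(0)\leq4\delta .
\]
Taking $\alpha=\delta^{1/4}$ proves \eqref{eq:top}.

\emph{The case $\lambda_+<0$.} By the bounds just obtained and the definition of $K_N$, there is $\alpha_0=\alpha_0(\xi)\in(0,1)$ such that, for small $\delta$, we have $\nabla^2_\sph H_N\preceq\frac12\lambda_+I$ within angle $\alpha_0$ of $A_\delta$. Given $\bsig\in A_\delta$, let $\bsig'$ maximize $H_N$ on the closed cap of angle $\alpha_0$ around $\bsig$. Strong concavity along the geodesic between them gives
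\[
c\|\bsig-\bsig'\|^2\leq H_N(\bsig')-H_N(\bsig)\leq2\delta N .
\]
So $\bsig'\in A_\delta$ is a critical point, and it maximizes $H_N$ within angle $\alpha_0/2$ of itself. By strong concavity, distinct critical points in $A_\delta$ are at angle at least $\alpha_0$. This proves Corollary~\ref{cor:wells}.

Now rotate $\bsig'$ to $\be$. Within angle $\alpha_0/2$ of $\be$, and also of $-\be$ if $\xi$ is even, we have $\rho_x\leq\sr$. Elsewhere $\xi(1)-\xi(q)\geq c$ and $H(x)-H(\be)\leq2\delta N$. So the rotated Hamiltonian satisfies
\begin{equation}\label{eq:almost}
\lambda_1(W)\leq\sr,\qquad\rho\leq\sr+C\delta,\qquad|z|\leq C .
\end{equation}
On this set, increase $z$ by $C\delta/\xi'(1)$ with $h$ fixed. This makes $\be$ a global maximum, preserves $W$, and increases $|\det(\sr-W)|$. It changes the Gaussian density of $z$ by a factor of at most $e^{C\delta N}$. By \eqref{eq:KR} and \eqref{eq:density}, the expected number of critical points satisfying \eqref{eq:almost} and $\|W\|\geq2+s$ is therefore at most
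\[
2e^{C\delta N}\,\PP_*[\|W\|\geq2+s].
\]
By Lemma~\ref{lem:first}(c), this is exponentially small when $s$ is a large multiple of $\sqrt\delta$. Since $\|\bsig-\bsig'\|\leq C\sqrt{\delta N}$, it is exponentially likely that $\|W(\bsig)\|\leq2+C\sqrt\delta$ on $A_\delta$. This gives exponent $1/2$ at both edges.

\emph{Sharpness.} Suppose $\xi$ is not a monomial, and let $J(x)=\la x,\nabla H_N(x)\ra$, so that $J=N\rad H_N$ on $\cS_N$. At a fixed point, $(\nabla_\sph H_N,\nabla_\sph J)$ consists of $n$ independent Gaussian pairs with the non-degenerate covariance $\sum_pp\gamma_p^2\,(1,p)(1,p)^\top$. So both gradients have norm at most $C\eta\sqrt N$ with probability at most $(C'\eta)^{2n}$. Take a union bound over an $\eta\sqrt N$-net of size $(3/\eta)^N$, and use $K_N$. For small $\eta=\eta(\xi)$, it is then exponentially likely that $\|\nabla_\sph J(\bsig_*)\|\geq\eta\sqrt N$.

Move from $\bsig_*$ by the angle $c\sqrt\delta$ in the direction $-\nabla_\sph J(\bsig_*)$. For small $c$ we remain in $A_\delta$, and the radial derivative drops by at least $c\eta\sqrt\delta-C\delta$. By \eqref{eq:r-conc} with $\eps=\delta$ and Lemma~\ref{lem:standard}(c), the top Hessian eigenvalue at the new point is at least $\lambda_++c\eta\sqrt\delta-C\delta$.
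\end{proof}

\section{Sharp Comparison with the GOE}

In this section we finish the proof of Theorem~\ref{thm:goe}. Let $v$ be a uniformly random unit vector in $\R^n$, independent of everything else, and let $\E_v$ denote the average over $v$. Lemma~\ref{lem:crude} bounds the cost of a spike $\theta vv^\top$ by $O(N)$. Subsections~\ref{sub:sub} and \ref{sub:super} improve this to $O(1)$. Subsection~\ref{sub:upper} deduces parts (c) and (d), and Subsection~\ref{sub:lower} proves the lower bounds on $d_N$.

\subsection{Subcritical Spikes}\label{sub:sub}

We need the following delocalization estimate for high temperature quadratic models.

\begin{lemma}\label{lem:bingham}
Let $B$ be symmetric with $\|B\|\leq3$, and let $\omega>\lambda_1(B)$ solve $\Tr(\omega-B)^{-1}=n$. If $\omega\geq\lambda_1(B)+\eps$ and $n\geq n_0(\eps)$, then for every unit vector $w$,
\[
\E_v\,e^{\frac n2\la v,Bv\ra+\frac{\eps n}4\la v,w\ra^2}\leq C(\eps)\,\E_v\,e^{\frac n2\la v,Bv\ra}.
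\]
\end{lemma}

\begin{proof}
Put $\Sigma=(\omega-B)^{-1}$ and $\Sigma'=(\omega-B-\frac\eps2ww^\top)^{-1}$. Since $\omega\leq\lambda_1(B)+1$, both have spectrum in $[1/7,2/\eps]$. Let $f_\Sigma$ be the density of $\|Y\|^2$ for $Y\sim\mathcal N(0,\Sigma)$. In polar coordinates, the ratio of the two expectations equals
\[
\Big(\frac{\det\Sigma'}{\det\Sigma}\Big)^{1/2}\frac{f_{\Sigma'}(n)}{f_\Sigma(n)},\qquad\text{where}\quad\frac{\det\Sigma}{\det\Sigma'}=1-\frac\eps2\la w,\Sigma w\ra\geq\frac12 .
\]
For either covariance, the characteristic function of $\|Y\|^2/\sqrt n$ at $t$ has modulus at most $(1+ct^2/n)^{-n/4}\leq(1+ct^2/4)^{-1}$. Fourier inversion gives $f_{\Sigma'}(n)\leq C/\sqrt n$. For covariance $\Sigma$, the variable $(\|Y\|^2-n)/\sqrt n$ is centered, has variance bounded above and below, and satisfies Lyapunov's condition uniformly in $B$. The central limit theorem, Fourier inversion and dominated convergence give $f_\Sigma(n)\geq c(\eps)/\sqrt n$.
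\end{proof}

\begin{proposition}\label{prop:sub}
For every unit vector $\bu$ and $\theta\in(0,1)$,
\[
\E_*\E_v\big(\Phi(h^{\bu,\theta vv^\top})-\Phi(h)\big)_+\leq C(\xi,\theta).
\]
\end{proposition}

\begin{proof}
Write $M=M_\bu$. For $t\in[0,\theta]$, put $h_t=h^{\bu,tvv^\top}$ and $X_t=\Phi(h_t)$. Let $\nu_t$ be the measure on pairs $(h,v)$ with density $e^{-X_t}$ relative to the product of $\PP_0$ and the uniform law. Thus $\nu_0$ is the probability measure in the statement. We will show that events of small $\nu_\theta$-measure have small $\nu_0$-measure.

Translating the Gaussian matrix $M$ gives, for $F\geq0$,
\begin{equation}\label{eq:CM}
\int F(h_t,v)\,\de\nu_t=\E_*\E_v[F(h,v)\,\ell_t],\qquad \ell_t=\exp\Big(\frac{Nt}2\la v,Mv\ra-\frac{Nt^2}4\Big).
\end{equation}
Let $\cL_t=\E_v\ell_t$, and let $v'$ be an independent copy of $v$. For the GOE, $\E e^{N\la A,G\ra/2}=e^{N\|A\|_F^2/4}$. We apply this with $A=t(vv^\top+v'v'^\top)$ and use Lemma~\ref{lem:first}(b), obtaining
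\begin{equation}\label{eq:second}
\E_*\cL_t^2\leq C\,\E\,e^{Nt^2\la v,v'\ra^2/2}\leq C(1-Nt^2/n)^{-1/2}\leq C .
\end{equation}
The second inequality holds because the even moments of $\sqrt n\la v,v'\ra$ are at most those of a standard Gaussian. In particular, $\nu_t$ has total mass at most $C$.

Let $\Gamma(h)$ be the gradient at $A=0$ of the convex function $A\mapsto\Phi(h^{\bu,A})$. It exists almost surely, since $M$ has a density given the remainder. Lemma~\ref{lem:crude} gives $\|\Gamma(h)\|_1\leq CN\Lambda(h)$. The function $t\mapsto X_t$ is convex, and for each $t$ its derivative is $\dot X_t=\la v,\Gamma(h_t)v\ra$ almost everywhere.

Choose $\eta\in(0,1/2)$ with $m(2+2\eta)>\theta$. Let $\mathcal G$ be the set of $h$ for which
\[
\|M\|\leq2+\eta,\qquad\tfrac1N\Tr(2+2\eta-M)^{-1}\geq\theta,\qquad\Lambda(h)\leq C .
\]
By Lemma~\ref{lem:first}, $\mathcal G$ is exponentially likely under $\PP_*$. On $\mathcal G$, Lemma~\ref{lem:bingham} applies to $B=\frac NntM$ with $\eps=\eta/10$. Indeed, if $t\leq1/10$ then $\omega\geq\lambda_n(B)+1\geq\lambda_1(B)+1/3$. If $t\in[1/10,\theta]$, the trace condition gives $\omega\geq\frac Nnt(2+2\eta)\geq\lambda_1(B)+\eta/10$.

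On $\mathcal G$, the spectral decomposition of $\Gamma(h)$ bounds $|\la v,\Gamma(h)v\ra|$ by a convex combination of terms $CN\la v,w\ra^2$, with unit vectors $w$ depending only on $h$. So Jensen's inequality and Lemma~\ref{lem:bingham} give $\E_v[\ell_te^{c|\la v,\Gamma(h)v\ra|}]\leq C\cL_t$ on $\mathcal G$. By \eqref{eq:CM}, \eqref{eq:second} and H\"older's inequality,
\[
\int_{\{h_t\in\mathcal G\}}e^{c|\dot X_t|}\,\de\nu_t\leq C,\qquad
\int_{\{h_t\notin\mathcal G\}}|\dot X_t|\,\de\nu_t\leq CN\,\E_*[\cL_t\Lambda\mathbf 1_{\mathcal G^c}]\leq e^{-cN}.
\]
Hence for any event $E$, the function $t\mapsto\nu_t(E)$ is absolutely continuous. For almost every $t$ and all $K\geq0$,
\[
|\partial_t\nu_t(E)|\leq\int_E|\dot X_t|\,\de\nu_t\leq K\nu_t(E)+Ce^{-cK}+e^{-cN}.
\]
Let $\psi(t)=(\nu_t(E)+e^{-cN})/C_0$, where the constant $C_0$ ensures $\psi\leq1/e$. Taking $K=c^{-1}\log(1/\psi(t))$ gives $|\psi'|\leq C\psi\log(1/\psi)$. Thus $\log\log(1/\psi)$ is $C$-Lipschitz, and $\psi(0)\leq\psi(\theta)^{e^{-C}}$.

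Now take $E=\{X_\theta-X_0\geq s\}$. By definition $\nu_\theta(E)\leq e^{-s}\nu_0(E)\leq e^{-s}$. Therefore
\[
\nu_0(X_\theta-X_0\geq s)\leq C(e^{-cs}+e^{-cN}),\qquad s\geq0 .
\]
On $\{\Lambda\leq C\}$, Lemma~\ref{lem:crude} gives $X_\theta-X_0\leq CN$, so we integrate this tail bound over $s\in[0,CN]$. The complementary event has an exponentially small contribution, by Lemma~\ref{lem:crude} and Cauchy--Schwarz.
\end{proof}

\subsection{Supercritical Spikes}\label{sub:super}

The next lemma is the only place where we use that $\xi$ is genuinely mixed.

\begin{lemma}\label{lem:cover}
Let $\xi$ be genuinely mixed and $\eps\in(0,1)$. There are $0<\theta_0<1<\theta_1$ and unit vectors $\bu_1,\dots,\bu_J$ such that
\[
\theta_1|\xi''(q)|\leq\theta_0\max_{j\leq J}\kappa_{\bu_j}(q)\qquad\text{whenever }|q|\leq1-\eps .
\]
\end{lemma}

\begin{proof}
Let $p_0$ be the least $p\geq2$ with $\gamma_p>0$, and put $\ba(q)=(a_pq^{p-p_0})_p$. This vector is non-zero and continuous in $q$, and $\kappa_\bu(q)=q^{p_0-2}\la\bu,\ba(q)\ra$. As at least two $a_p$ are positive, $\ba(q)$ is not parallel to $\ba$ when $|q|<1$. By compactness, there is $\eta\in(0,1/3)$ with $|\la\ba,\ba(q)\ra|\leq(1-3\eta)\|\ba(q)\|$ for $|q|\leq1-\eps$. Let $(\bu_j)$ be a finite $\eta$-net of the compact set $\{\pm\ba(q)/\|\ba(q)\|:|q|\leq1-\eps\}$. Then
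\[
\max_j\kappa_{\bu_j}(q)\geq(1-\eta)|q|^{p_0-2}\|\ba(q)\|\geq\frac{1-\eta}{1-3\eta}\,|\xi''(q)| .
\]
Take $\theta_0=1-\eta$ and $\theta_1=(1-\eta)^2/(1-3\eta)$.
\end{proof}

\begin{proposition}\label{prop:super}
Let $\xi$ be genuinely mixed. Suppose that either $\iota=-1$, or $\iota=1$ and $r(\xi)>2$. Then there is $\theta=\theta(\xi)>1$ such that
\[
\E_*\E_v\big(\Phi(h^{\ba,\iota\theta vv^\top})-\Phi(h)\big)_+\leq C .
\]
\end{proposition}

\begin{proof}
We choose constants in the following order. If $\iota=1$, fix $t_0\in(2,r(\xi))$. Next take $\eps$ small, as specified below, and apply Lemma~\ref{lem:cover}. Finally take $\theta\in(1,\min(2,\theta_1)]$, requiring also $\theta m(t_0)<1$ if $\iota=1$. Write
\[
h'=h^{\ba,\iota\theta vv^\top},\qquad W'=W+\iota\theta vv^\top,\qquad h_0=h,\qquad h_j=h^{\bu_j,\theta_0vv^\top}\quad(1\leq j\leq J).
\]
Until the last step, all assertions hold on an exponentially likely event for $(H,v)$, on which $H\in K_N$.

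\emph{Step 1: the determinants.} Suppose $\iota=1$. Lemma~\ref{lem:first} and concentration on the sphere give $\|W\|\leq(2+t_0)/2$ and $\theta\la v,(t_0-W)^{-1}v\ra\leq1-c$. Hence $\lambda_1(W')<t_0$. Also, for $t\geq t_0$ and $|\alpha|\leq\theta$,
\[
\frac{\det(t-W-\alpha vv^\top)}{\det(t-W)}=1-\alpha\la v,(t-W)^{-1}v\ra\in[c,2].
\]
Therefore, for $t\geq t_0$,
\begin{equation}\label{eq:dets}
\det(t-W')\geq c\det(t-W(h_j)),\qquad0\leq j\leq J .
\end{equation}
If $\iota=-1$, then $W'\preceq W(h_j)$, so \eqref{eq:dets} holds with $c=1$ for all $t\geq\rho(h_j)$.

\emph{Step 2: the constraint.} We claim that there is a constant $r_0<r(\xi)$, with $r_0\geq t_0$ if $\iota=1$, such that
\begin{equation}\label{eq:rho}
\rho(h')\leq\bar\rho:=\max\big(r_0,\rho(h_0),\dots,\rho(h_J)\big).
\end{equation}
We bound $\rho_x(h')$ in three regions.

If $|q|\leq1-\eps$, Lemma~\ref{lem:cover} gives $h'(x)\leq h_j(x)$ for some $j$. So $\rho_x(h')\leq\rho(h_j)$.

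Suppose $q>1-\eps$. For $\iota=-1$ we have $\rho_x(h')\leq\rho(h_0)$, because $\xi''(q)\geq0$. For $\iota=1$, apply \eqref{eq:near} to $H+h'-h$. This gives $\rho_x(h')\leq t_0+C\sqrt\eps$, which is less than $r(\xi)$ for small $\eps$.

Suppose $q<-1+\eps$. If $\xi$ is even, then $\rho_x(h')=\rho_{-x}(h')$ and the previous case applies. Otherwise let $\xi_{\rm ev}$ and $H_{\rm ev}$ be the even parts of $\xi$ and $H$. With the convention $\GS(0)=0$,
\[
\GS(\xi_{\rm ev})\leq\cQ(\zeta,L;\xi_{\rm ev})<\cQ(\zeta,L;\xi)=\GS(\xi).
\]
Lemma~\ref{lem:standard}(b) for the two mixtures now gives $H(\be)-H(-\be)=2(H(\be)-H_{\rm ev}(\be))\geq cN$. In this region $\xi(1)-\xi(q)$ is bounded above and below, so $\rho_x(h')\leq\sr(H)-c+C\sqrt\eps$. By \eqref{eq:r-conc}, this is at most $r(\xi)-c/2$ for small $\eps$.

The constants that determine $\eps$ are uniform over $\theta\leq2$, so our order of choices is legitimate. This proves \eqref{eq:rho}.

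\emph{Step 3: conclusion.} Restrict the integral \eqref{eq:Phi} for $h'$ to $t\geq\bar\rho$, and apply \eqref{eq:dets}. Recall that $\sr(h')=\sr(h_j)$ for all $j$. If $\bar\rho=\rho(h_j)$ for some $j$, we get $e^{-\Phi(h')}\geq ce^{-\Phi(h_j)}$. If $\bar\rho=r_0$, we get
\[
e^{-\Phi(h')}\geq ce^{-\Phi(h)}\,\PP_*[\sr(H)\geq r_0\mid h].
\]
By \eqref{eq:r-conc} and Markov's inequality, it is exponentially likely that the last factor is at least $1/2$. In either case,
\[
\Phi(h')-\Phi(h)\leq C+\sum_{j=1}^J\big(\Phi(h_j)-\Phi(h)\big)_+ .
\]
The right side has bounded expectation by Proposition~\ref{prop:sub}. The exceptional event has an exponentially small contribution, by Lemma~\ref{lem:crude} and Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:goe}(c) and (d)}\label{sub:upper}

Write $U=U_\ba$ and $S=\nabla U(W)$. By Lemma~\ref{lem:aligned}, almost surely $S=\sum_is_iw_iw_i^\top$, where $(w_i)$ is the ordered eigenbasis of $W$ and $s_1\geq\dots\geq s_n$. We write $s_i^\pm\geq0$ and $S^\pm\succeq0$ for positive and negative parts.

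\begin{lemma}\label{lem:score}
Let $\xi$ be genuinely mixed. Then $\E_*s_n^-\leq C$. If $r(\xi)>2$, then also $\E_*s_1^+\leq C$.
\end{lemma}

\begin{proof}
Take $\iota,\theta$ as in Proposition~\ref{prop:super}. Put $W'=W+\iota\theta vv^\top$ and $\Delta_i=\lambda_i(W')-\lambda_i(W)$, so that $\iota\Delta_i\geq0$. The spectrum of $W'$ majorizes its diagonal in the basis $(w_i)$. So for any non-increasing sequence $(c_i)$,
\[
\sum_ic_i\Delta_i\geq\sum_ic_i\la w_i,(W'-W)w_i\ra=\iota\theta\sum_ic_i\la w_i,v\ra^2 .
\]
Use this with $c_i=-s_i^-$ if $\iota=1$, and with $c_i=s_i^+$ if $\iota=-1$. The remaining terms of $\sum_is_i\Delta_i$ are non-negative. Thus Lemma~\ref{lem:aligned} gives
\[
U(W')-U(W)\geq\sum_is_i\Delta_i\geq
\begin{cases}
s_1^+\Delta_1-\theta\la v,S^-v\ra,&\iota=1,\\
s_n^-|\Delta_n|-\theta\la v,S^+v\ra,&\iota=-1.
\end{cases}
\]
The left side has expectation at most $C$, by \eqref{eq:jensen} and Proposition~\ref{prop:super}. Also $\E_*\E_v\la v,S^\pm v\ra\leq\E_*\|S\|_1/n\leq C$, by \eqref{eq:nuclear}. Hence $\E_*[s_1^+\E_v\Delta_1]\leq C$ in the first case, and $\E_*[s_n^-\E_v|\Delta_n|]\leq C$ in the second.

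Since $\theta>1$, there is $t_1>2$ with $\theta m(t_1)>1$. By Lemma~\ref{lem:first} and concentration on the sphere, it is exponentially likely that $W$ satisfies
\[
\|W\|\leq(2+t_1)/2,\qquad\PP_v\big[\theta\la v,(t_1-\iota W)^{-1}v\ra>1\big]\geq1/2 .
\]
For such $W$ and $v$, the determinant of $t_1-\iota W'$ is negative, so $\lambda_1(\iota W')>t_1$. On this event for $W$, therefore, $\E_v\Delta_1$ (respectively $\E_v|\Delta_n|$) is at least $(t_1-2)/4$. Off this event we use $|s_i|\leq\|S\|_1$, \eqref{eq:nuclear} and Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:goe}(c)]
Lemma~\ref{lem:score} gives $\E_*\|S\|\leq C$, so $d_N\leq C/N$ by Lemma~\ref{lem:stein}.

For contiguity, let $f=e^{-U}$ and $P(t)=\pi(f>t)\leq1/t$. We have $\int\|\nabla f\|_F\,\de\pi=\E_*\|S\|_F\leq C\sqrt N$. The Gaussian measure $\pi$ has variance $2/N$ in each direction. So the coarea formula and Gaussian isoperimetry give, for $K\geq2$,
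\[
C\geq\int_K^\infty P(t)\sqrt{\log(1/P(t))}\,\de t\geq\sqrt{\log K}\int(f-K)_+\,\de\pi .
\]
Hence $\PP[W_*\in E]\leq K\pi(E)+C/\sqrt{\log K}$ for every event $E$, which implies contiguity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:goe}(d)]
Let $g(B)=\varphi(\lambda_n(B),\dots,\lambda_{n-k+1}(B))$, where $\varphi$ is smooth and $1$-Lipschitz for the supremum norm. For $\tau\in(0,1)$, put $W_\tau=\tau W+\sqrt{1-\tau^2}\,G$ with $G$ independent of $W$. Let $\Pi_\tau$ be the projection onto the bottom $k$ eigenvectors of $W_\tau$. Then $-\Pi_\tau\preceq\nabla g(W_\tau)\preceq\Pi_\tau$, so
\[
|\la S,\nabla g(W_\tau)\ra|\leq ks_n^-+\la S^+,\Pi_\tau\ra .
\]
The matrix $-\tau\E[\Pi_\tau\mid W]$ is the gradient at $W$ of the convex invariant function
\[
B\mapsto-\E\sum_{j=0}^{k-1}\lambda_{n-j}\big(\tau B+\sqrt{1-\tau^2}\,G\big).
\]
It is therefore aligned with $W$, as is $S^+$. By \eqref{eq:cheb}, $\la S^+,\E[\Pi_\tau\mid W]\ra\leq\frac kn\|S\|_1$. Now \eqref{eq:stein}, \eqref{eq:nuclear} and Lemma~\ref{lem:score} give $|\E g(G)-\E_*g(W)|\leq Ck/N$. Kantorovich duality gives a coupling of the two vectors of eigenvalues. We extend it to the matrices by sampling from their conditional laws.
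\end{proof}

\subsection{Lower Bounds}\label{sub:lower}

It remains to bound $d_N$ from below. The Kac--Rice determinant pushes the top eigenvalues towards the center of the spectrum, and we show that the maximality constraint can only add to this effect.

\begin{proposition}\label{prop:lower}
For every $\xi$,
\[
\liminf_{N\to\infty}Nd_N\geq\int_0^1\Big(\frac1{r(\xi)-2\tau}-m(r(\xi))\Big)_+\de\tau .
\]
\end{proposition}

If $r(\xi)>2$, the right side is positive because $m(t)<1/(t-2)$ for $t>2$. If $r(\xi)=2$, it is infinite. So Proposition~\ref{prop:lower} completes the proof of Theorem~\ref{thm:goe}(a) and (b).

\begin{proof}
Under $\PP_0$, the variable $\sr$ is independent of $W$ and has a Gaussian density $\phi$. Define
\[
\Psi(t,B)=\PP_0\big[H\leq H(\be)\text{ on }\cS_N\,\big|\,\sr=t,\ W=B\big]
\]
by Gaussian regression. As a function of $B$, it is log-concave and invariant under conjugation, and it vanishes unless $B\preceq tI$. By \eqref{eq:density},
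\[
e^{-U(B)}=c_N'\int\det(t-B)\Psi(t,B)\phi(t)\,\de t .
\]
Let $V$ be traceless and aligned with $W$. For small $\eps>0$, the spectrum of $W-\eps V$ is majorized by that of $W$. So $W-\eps V$ is a convex combination of conjugates of $W$, and $\Psi(t,W-\eps V)\geq\Psi(t,W)$. Hence
\[
e^{-U(W-\eps V)}\geq c_N'\int\det(t-W+\eps V)\Psi(t,W)\phi(t)\,\de t,
\]
with equality at $\eps=0$. The right side is a polynomial in $\eps$. Comparing derivatives at $0$ gives the first inequality in
\begin{equation}\label{eq:push}
\la S,V\ra\geq\E_*\big[\la(\sr-W)^{-1},V\ra\,\big|\,W\big]\geq\E_*\big[\la(\sr+\eta-W)^{-1},V\ra\,\big|\,W\big],\qquad\eta>0 .
\end{equation}
The second follows from \eqref{eq:cheb}, since the difference of the two resolvents is aligned with $W$. Likewise $\la(\sr+\eta-W)^{-1},V\ra\geq0$.

Apply \eqref{eq:stein} to $g=\lambda_1-\frac1n\Tr$, which is $2$-Lipschitz in operator norm. For $\tau\in(0,1)$, let $P_\tau=\E[\nabla\lambda_1(W_\tau)\mid W]$, with $W_\tau$ as in the previous proof. This matrix is positive semidefinite with trace $1$, and it is aligned with $W$ by Lemma~\ref{lem:aligned}. We use \eqref{eq:push} with $V=P_\tau-I/n$, and then Jensen's inequality for the weights given by the eigenvalues of $P_\tau$. This yields
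\begin{equation}\label{eq:lower}
Nd_N\geq\int_0^1\E_*\la S,P_\tau-I/n\ra\,\de\tau\geq\int_0^1\E_*\Big(\frac1{\sr+\eta-\la W,P_\tau\ra}-\frac1n\Tr(\sr+\eta-W)^{-1}\Big)_+\de\tau .
\end{equation}
The quantity $\la W,P_\tau\ra$ is the derivative at $t=\tau$ of the convex function $t\mapsto\E[\lambda_1(tW+\sqrt{1-\tau^2}\,G)\mid W]$. Since $d_N\to0$, this function converges pointwise in probability to $2\sqrt{t^2+1-\tau^2}$. Hence $\la W,P_\tau\ra\to2\tau$ in probability. By \eqref{eq:r-conc} and Lemma~\ref{lem:first}, we also have $\sr\to r(\xi)$ and $\frac1n\Tr(\sr+\eta-W)^{-1}\to m(r(\xi)+\eta)$ in probability. Applying Fatou's lemma to \eqref{eq:lower}, first as $N\to\infty$ and then as $\eta\to0$, finishes the proof.
\end{proof}

\end{document}
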